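# The critical order of a hidden Markov chain in large-scale multiple testing

Claude

*Autonomous unpublished manuscript*

**Summary.** The procedure of Sun and Cai (2009) attains the performance of an oracle when the null and non-null states form a first-order Markov chain with unknown parameters. We determine how fast the order $k$ of the chain may grow with the number $m$ of hypotheses. The critical order is
$$k_*=\log_2 m-\log_2\log m-\log_2\log\log m .$$
Suppose that $k-k_*\to-\infty$ and that the observation densities are known or lie in a compact, identifiable parametric family. Then a data-driven procedure, which is not computationally efficient, asymptotically controls the false discovery rate and matches the oracle's false non-discovery rate, uniformly over all chains of order $k$. Suppose instead that $k-k_*\to+\infty$. Then, for every pair of distinct positive densities and every level below $1/2$, there is a family of stationary chains on which the oracle's false non-discovery rate tends to 0, whereas no valid procedure does better in the worst case than is possible for independent hypotheses. These chains have transition probabilities bounded away from 0 and 1. Both statements follow from a more general threshold that allows approximate knowledge of the transition probabilities.

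*Keywords*: Compound decision problem; False discovery rate; Higher order Markov chain; Local index of significance; Minimax lower bound

## 1. Introduction

Dependence between hypotheses is a source of power. If the states of nearby hypotheses say something about the state of hypothesis $i$, their test statistics should enter the decision on it. The form of the dependence is rarely known, however, and must be learned from the single noisy sequence that is being tested. We ask how much dependence can be learned in this way.

The false discovery rate FDR (Benjamini and Hochberg, 1995) is the expected proportion of nulls among the rejected hypotheses. The false non-discovery rate FNR is the expected proportion of non-nulls among the others. In both, $0/0=0$. Sun and Cai (2009) ranked hypotheses by the local index of significance LIS, the posterior probability of the null given all the data. For a fixed two-state hidden Markov model (HMM), their theorems 5 and 6 show that consistent parameter estimates recover the FDR and FNR of the oracle that knows the parameters. They cautioned that estimation might destroy this optimality under richer dependence.

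The method has since been extended to non-parametric observation densities (Abraham *et al.*, 2022) and to hidden Ising models (Shu *et al.*, 2015). In these works the dependence has a fixed number of parameters.

The closest results with growing memory come from information theory. The universal denoiser of Weissman *et al.* (2005) competes with sliding window rules of logarithmic width, and so attains the Bayes risk of each fixed stationary source. Viswanathan and Ordentlich (2009) gave lower bounds for that problem. The oracle for a chain of order $k$ is a different benchmark: in our examples it is almost perfect although any $k$ consecutive hypotheses are independent. Han *et al.* (2023, 2024) showed that prediction in Markov and hidden Markov models is governed by the redundancy of the model, that is, the cost of describing its unknown parameters. For chains of order $k$ this cost is $o(m)$ whenever $2^k=o(m)$. We show that this condition is not sufficient for multiple testing.

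Suppose that $k=o(\sqrt m)$ and that each transition probability is known to within $r\in(0,1]$, around centres that are bounded away from 0 and 1. The case $r=1$ means that nothing is known. The decisive quantity is
$$\rho=\frac{k\,2^k}{m}\,\log\Big(1+\frac{m r^2}{2^k}\Big),\tag{1}$$
which is essentially the redundancy per hypothesis multiplied by $k$. Table 1 lists the conclusions. Its last row shows that even uniformly consistent estimates of all transition probabilities can be worthless. To our knowledge, neither half of the threshold was previously known.

**Table 1.** Worst-case thresholds, under the conditions of theorems 2 and 3

| *Setting* | *Oracle is matched if* | *Entire gain from dependence can be lost if* |
|---|---|---|
| $k=o(\sqrt m)$ | $\rho\to0$ | $\rho\to\infty$ |
| $r=1$ | $k-k_*\to-\infty$ | $k-k_*\to+\infty$ |
| $\log_2m\le k=o(\sqrt m)$ | $r\sqrt k\to0$ | $r\sqrt k\to\infty$ |

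Section 2 sets up the problem. Section 3 constructs the data-driven procedure, and Section 4 gives the lower bound. Section 5 discusses what remains open. The proofs are in Appendices A and B.

## 2. Compound decision problem in a higher order hidden Markov model

### 2.1. The model and the oracle

Let $\theta_i=1$ if hypothesis $i$ is non-null and $\theta_i=0$ otherwise. Given $\theta=(\theta_1,\dots,\theta_m)$, the observations $X_i$ are independent with densities $f_{\theta_i}$. Throughout, $f_0$ and $f_1$ are positive and define different distributions.

The states form a Markov chain of order $k$. The law of $(\theta_1,\dots,\theta_k)$ is arbitrary, and
$$P(\theta_t=1\mid\theta_1,\dots,\theta_{t-1})=A(\theta_{t-k},\dots,\theta_{t-1}),\qquad t>k,$$
for a function $A:\{0,1\}^k\to[0,1]$.

Fix $\varepsilon_0>0$, and let $A^\circ$ be a known, non-random function with values in $[\varepsilon_0,1-\varepsilon_0]$. Write $\mathcal M(A^\circ,r)$ for the class of chains with $\max|A-A^\circ|\le r$. For $r=1$ this is the class of all chains of order $k$. The quantities $k$, $r$ and $A^\circ$ may depend on $m$.

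The oracle knows the law of $(\theta,X)$ and computes $\mathrm{LIS}_i=P(\theta_i=0\mid X)$. At level $\alpha$, the procedure OR of Sun and Cai (2009) rejects the $R$ hypotheses with the smallest values, where
$$R=\max\Big\{j\ge 0:\ \sum_{i\le j}\mathrm{LIS}_{(i)}\le\alpha j\Big\}.\tag{2}$$
Its FDR is at most $\alpha$, by conditioning on $X$.

### 2.2. The benchmark of independent hypotheses

If the states are independent fair bits, $\mathrm{LIS}_i$ equals $\mathrm{Lfdr}_i=f_0(X_i)/\{f_0(X_i)+f_1(X_i)\}$. Let $G$ be the distribution function of this statistic under $(f_0+f_1)/2$. Put $\Psi(x)=\int_0^xG^{-1}$, so that $\Psi(1)=1/2$, and define
$$\varphi(\alpha)=\min\Big\{E\,\frac{1/2-\xi+\Psi(\xi)}{1-\xi}\ :\ E\,\frac{\Psi(\xi)}{\xi}\le\alpha\Big\}.\tag{3}$$
The minimum is over random variables $\xi\in[0,1]$, which represent the proportion rejected. This is the optimal trade-off for independent hypotheses studied by Nie and Wu (2023), although we shall not need their theorem.

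With $0/0=0$, both ratios in (3) are lower semicontinuous, so the minimum is attained. The first ratio vanishes only at $\xi=1$, where the second equals $1/2$. Hence $\varphi(\alpha)>0$ for $\alpha<1/2$.

## 3. A data-driven procedure below the threshold

In this section $(f_0,f_1)$ is an unknown member of a fixed class $\mathcal F$.

*Assumption 1.* $\mathcal F$ is compact in $L^1\times L^1$.

*Assumption 2.* For $\pi\in[0,1]$ and $(f_0,f_1)\in\mathcal F$, the mixture $(1-\pi)f_0+\pi f_1$ determines its null part $(1-\pi)f_0$.

*Assumption 3.* There is a list of $m^{O(1)}$ pairs of densities such that each $(f_0,f_1)\in\mathcal F$ satisfies $\max_j\mathrm{KL}(f_j\|f_j')\le1/m$ for some listed pair $(f_0',f_1')$.

Here KL is the Kullback–Leibler divergence. The assumptions hold for a single known pair. They also hold for an $N(0,1)$ null and a normal mixture alternative with a fixed number of components, if the means and variances of the components lie in a compact subset of $\mathbb R\times(0,\infty)$ that excludes $(0,1)$.

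### 3.1. Estimating LIS

We do not estimate $A$. Lemma 1 in Appendix A gives an explicit mixture distribution $Q$ for $X$ whose divergence from every law in the model is at most
$$D=C\{2^k\log(1+mr^2/2^k)+k+\log m\}.$$
Set $\tau=\{D/(mk)\}^{1/2}$. Let $O_s$ be the random set obtained by deleting each element of $\{1,\dots,m\}$ independently with probability $s$. For each $i$, proceed as follows.

(a) Compute the conditional density under $Q$ of $X_i$ given $X_{O_s\setminus i}$. Average it over $O_s$ and over $s$ uniform on $[0,\tau]$, and call the result $\bar q_i$.

(b) From a countable dense subset of $[0,1]\times\mathcal F$, choose $(\hat\pi,\hat f_0,\hat f_1)$ so that $\hat p_i=(1-\hat\pi)\hat f_0+\hat\pi\hat f_1$ minimizes the $L^1$ distance to $\bar q_i$ to within $1/m$.

(c) Put $\widehat{\mathrm{LIS}}_i=(1-\hat\pi)\hat f_0(X_i)/\hat p_i(X_i)$.

**Theorem 1.** Suppose that assumptions 1–3 hold, $k=o(\sqrt m)$ and $\rho\to0$. Then
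$$\delta_m:=\sup_{\mathcal M(A^\circ,r)\times\mathcal F}\ \frac1m\sum_{i=1}^mE\,|\widehat{\mathrm{LIS}}_i-\mathrm{LIS}_i|\to0 .$$

No stationarity or mixing is required. Deleting a fraction $\tau\gg D/m$ of the data makes the conditional densities under $Q$ accurate. Deleting a fraction $\tau\ll1/k$ does not harm the oracle (lemma 2). The two requirements are compatible when $kD=o(m)$, which explains the factor $k$ in (1).

### 3.2. The testing procedure

Let $\gamma=(\delta_m+1/m)^{1/3}$, which depends only on the known model class. Apply rule (2) to $\widehat{\mathrm{LIS}}$ at level $\alpha+\gamma$, and call the resulting number $R'$. Put
$$\hat R=\begin{cases}0&\text{if }R'<\gamma m,\\ m&\text{if }R'>(1-\gamma)m,\\ R'&\text{otherwise,}\end{cases}\tag{4}$$
and reject the $\hat R$ hypotheses with the smallest $\widehat{\mathrm{LIS}}_i$.

**Theorem 2.** Under the conditions of theorem 1, procedure (4) satisfies
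$$\mathrm{FDR}\le\alpha+o(1),\qquad \mathrm{FNR}\le\mathrm{FNR}_{\rm OR}+o(1),$$
uniformly over $\mathcal M(A^\circ,r)\times\mathcal F$.

## 4. A lower bound above the threshold

### 4.1. Loss of the entire gain from dependence

From now on $f_0$ and $f_1$ are fixed and known. Procedures may be randomized and may depend on the family $\mathcal P_m$ below.

**Theorem 3.** Suppose that $k=o(\sqrt m)$ and $\rho\to\infty$. There are $\varepsilon_0>0$, depending only on $(f_0,f_1)$, centres $A^\circ$ and finite families $\mathcal P_m\subset\mathcal M(A^\circ,r)$ with the following properties. Every chain in $\mathcal P_m$ is stationary and has all its transition probabilities in $[\varepsilon_0,1-\varepsilon_0]$. Moreover, for every $\alpha\in(0,1/2)$:

(a) Uniformly over $\mathcal P_m$, we have $m^{-1}\sum_iE|\mathrm{LIS}_i-(1-\theta_i)|\to0$ and $\mathrm{FNR}_{\rm OR}\to0$.

(b) Every sequence of procedures with $\limsup\max_{\mathcal P_m}\mathrm{FDR}\le\alpha$ has
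$$\liminf\,\max_{\mathcal P_m}\mathrm{FNR}\ge\varphi(\alpha)>0 .$$
A procedure that ranks by $\mathrm{Lfdr}_i$ attains this bound.

(c) For the classification loss $m^{-1}\sum_i\{\nu(1-\theta_i)d_i+\theta_i(1-d_i)\}$, with decisions $d_i\in\{0,1\}$ and fixed $\nu>0$, the oracle risk tends to 0 uniformly. The minimax risk over $\mathcal P_m$ tends to $\frac12\int\min(\nu f_0,f_1)$.

For example, take $N(0,1)$ against $N(1,1)$ and $\nu=1$. The oracle misclassifies a vanishing fraction of the hypotheses. The best data-driven rule misclassifies about 31% in the worst case, as does the rule that rejects when $X_i>1/2$.

**Corollary 1.** Consider the class of all chains of order $k$. If $k-k_*\to-\infty$ and assumptions 1–3 hold, the conclusions of theorems 1 and 2 hold. If $k-k_*\to+\infty$, those of theorem 3 hold.

Between $k_*$ and $\log_2m$ there is thus a range of orders, of diverging length, in which the redundancy is $o(m)$ and yet the oracle cannot be matched.

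**Corollary 2.** Let $\log_2m\le k=o(\sqrt m)$. If $r\sqrt k\to0$ and assumptions 1–3 hold, the conclusions of theorems 1 and 2 hold. If $r\sqrt k\to\infty$, those of theorem 3 hold.

With $r=k^{-1/3}$, the centre $A^\circ$ estimates every transition probability consistently, and the gain from dependence is still lost. The consistency condition of Sun and Cai (2009), their assumption 4, is therefore insufficient when the order grows.

### 4.2. The least favourable chains

Call $c_t=(\theta_{t-k+1},\dots,\theta_{t-1})$ the *context* at time $t$. Given a table $w:\{0,1\}^{k-1}\to(0,1)$, draw $\theta_1,\dots,\theta_k$ as independent fair bits and put
$$\theta_t=\theta_{t-k}\oplus Z_t,\qquad P(Z_t=1\mid\theta_1,\dots,\theta_{t-1})=w(c_t),\tag{5}$$
where $\oplus$ is addition modulo 2. This is a noisy version of a non-singular feedback shift register (Golomb, 1967). For each context, the step from $\theta_{t-k}$ to $\theta_t$ is doubly stochastic. Hence, for every $w$, the chain is stationary and any $k$ consecutive states are independent fair bits.

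We draw $w$ at random, so that the entropy rate is just below the information carried by one observation. The chain then acts as an error-correcting code that the oracle can decode with very little margin. Because the margin is small, the data carry little information about $w$. The table has random components at many scales, and one of them must remain almost entirely unlearned. That component raises the entropy rate above the decodable level. The use of many scales produces the logarithm in (1).

Several ideas in the proofs have precedents:

- Good codes are known to give no help when used above capacity (Peleg *et al.*, 2007).
- The deletion identity (6) underlies the area theorem of Ashikhmin *et al.* (2004).
- Ordentlich (2013) used a small randomization of the data to compare denoisers.
- Splitting a competing path into stretches where it agrees with the truth comes from the analysis of convolutional codes (Viterbi, 1967; Forney, 1974).
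- The block length $k^2$ balances a boundary cost against random fluctuations, as in Imry and Ma (1975). Gullans *et al.* (2021) applied that heuristic to coding thresholds.

The classical random coding argument needs fresh randomness at each time, whereas a homogeneous chain reuses one table. Lemma 5 overcomes this by using the observations to assign a time to every context.

## 5. Discussion

The critical order is located up to a bounded term, and we claim nothing when $\rho$ stays bounded away from 0 and $\infty$. Procedure (4) involves sums with exponentially many terms. We do not know whether a polynomial time procedure, or the maximum likelihood plug-in, reaches $k_*$. The chains in theorem 3 have half of their hypotheses non-null and do not model clustering, so the threshold could be different for sparse or positively dependent chains. Finally, the error terms in our proofs decay very slowly, and the results do not give a rule for choosing $k$ in a particular data set.

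## Appendix A: Proofs of main results

Entropy $H$ and mutual information $I$ use natural logarithms, and $h$ is the binary entropy function. Constants $C$ depend only on $\varepsilon_0$ and on $\mathcal F$ or $(f_0,f_1)$. We take $m$ sufficiently large throughout. The lemmas are proved in Appendix B.

Two facts are used repeatedly. First, for any real set function $\Phi$, differentiation gives
$$-\frac{d}{ds}E\,\Phi(O_s)=\sum_iE\{\Phi(O_s\cup i)-\Phi(O_s\setminus i)\}.\tag{6}$$

Second, put $\kappa=\int\min(f_0,f_1)$. By compactness, $\kappa$ is bounded away from 0 and 1 on $\mathcal F$. Write $e_i(U)=E\,\mathrm{var}(\theta_i\mid U)$. If $X_i$ is independent of $(U,V)$ given $\theta_i$, then its conditional laws given $U$ and given $(U,V)$ are mixtures of $f_0$ and $f_1$. Pinsker's inequality yields
$$I(V;X_i\mid U)\ge2(1-\kappa)^2\{e_i(U)-e_i(U,V)\}.\tag{7}$$

Whenever we condition on variables indexed by a random set, we also condition on that set.

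### A.1. Proof of theorem 1

**Lemma 1.** Under assumption 3 there is a law $Q$ such that $\mathrm{KL}(P_X\|Q)\le D$ throughout $\mathcal M(A^\circ,r)\times\mathcal F$.

**Lemma 2.** For every chain of order $k$ and all $0\le s\le\tau\le1/2$ with $\tau>0$,
$$\frac1m\sum_i\{e_i(X_{O_s\setminus i})-e_i(X_{-i})\}\le C(\tau k)^{1/3}.$$

The hypotheses give $kD/m\to0$. Hence $\tau k=D/(m\tau)=(kD/m)^{1/2}\to0$.

Let $p_i^O$ and $q_i^O$ be the conditional densities of $X_i$ given $X_{O\setminus i}$ under $P$ and $Q$. Let $p_i=(1-\pi_i)f_0+\pi_if_1$, where $\pi_i=P(\theta_i=1\mid X_{-i})$. Apply (6) to $\Phi(O)=\mathrm{KL}(P_{X_O}\|Q_{X_O})\in[0,D]$. By the chain rule,
$$\frac1{m\tau}\int_0^\tau\sum_iE\,\mathrm{KL}(p_i^{O_s}\|q_i^{O_s})\,ds\le\frac D{m\tau}\to0 .$$
Also $E\|p_i^{O_s}-p_i\|_1^2\le4\{e_i(X_{O_s\setminus i})-e_i(X_{-i})\}$. Pinsker's inequality, lemma 2 and convexity now give $m^{-1}\sum_iE\|\bar q_i-p_i\|_1\to0$. The same holds for $\hat p_i$, because
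$$\|\hat p_i-p_i\|_1\le2\|\bar q_i-p_i\|_1+1/m .$$

The choice in step (b) depends only on $X_{-i}$. Integrating over $X_i$ therefore gives
$$E\big(|\widehat{\mathrm{LIS}}_i-\mathrm{LIS}_i|\ \big|\ X_{-i}\big)\le\|\hat p_i-p_i\|_1+\|(1-\hat\pi)\hat f_0-(1-\pi_i)f_0\|_1 .$$
The pairs $((1-\pi)f_0,\pi f_1)$ form a compact set by assumption 1, and addition is injective on it by assumption 2. The inverse map is thus uniformly continuous. Since the last term is at most 2, its average expectation also tends to 0. All the bounds are uniform over the model. ∎

### A.2. Proof of theorem 2

Let $\Delta=m^{-1}\sum_i|\widehat{\mathrm{LIS}}_i-\mathrm{LIS}_i|$. Markov's inequality gives $P(\Delta>\gamma^2)\le\gamma$. Condition on $X$ and suppose that $\Delta\le\gamma^2$.

The expected false discovery proportion is the average of $\mathrm{LIS}_i$ over the rejected set. In the three cases of (4) it is at most $0$, $\alpha+2\gamma+\Delta$ and $\alpha+\gamma+\Delta/\gamma$ respectively. Hence $\mathrm{FDR}\le\alpha+4\gamma$.

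Let $\psi(j)$ be the average of $1-\mathrm{LIS}_{(i)}$ over $i>j$, with $\psi(m)=0$. Then $\psi$ is non-increasing and $\mathrm{FNR}_{\rm OR}=E\psi(R)$.

- If $R\ge\gamma m$, the $R$ smallest values of $\widehat{\mathrm{LIS}}$ have average at most $\alpha+\gamma$. Thus $\hat R\ge R$ and $\psi(\hat R)\le\psi(R)$.
- If $R<\gamma m$, then $\psi(\hat R)\le\psi(0)\le\psi(R)+\gamma$.

Procedure (4) accepts either no hypotheses or at least $\gamma m$ of them. Its expected false non-discovery proportion is therefore at most $\psi(\hat R)+2\Delta/\gamma\le\psi(R)+3\gamma$. Hence $\mathrm{FNR}\le\mathrm{FNR}_{\rm OR}+4\gamma$. ∎

### A.3. Proof of theorem 3

Call a pair of random tables $(u,w)$ *admissible* if the pairs $(u(c),w(c))$ are independent and identically distributed over contexts $c$, take finitely many values in $[\varepsilon_0,1-\varepsilon_0]^2$, and satisfy
$$Eu(c)=1/2,\qquad E\{w(c)\mid u(c)\}=u(c).$$
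The states are always generated from $w$ by (5). Put $\bar h=Eh\{u(c)\}$. The *equivocation* of a channel with binary input is the conditional entropy of a fair input bit given the output.

**Lemma 3.** Let $(u,w)$ be admissible. Let $Y_i$ be obtained from $\theta_i$ by independent uses of a channel whose equivocation equals $\log2-\bar h$ and is at least $\varepsilon_0$. Then, for large $k$ and every interval $S$,
$$H(\theta_S\mid Y_S,u)\le C(|S|/k+k).$$

**Lemma 4.** Let $(w,w)$ be admissible, $k$ be large and $t>2k^2$.

(a) The probability that $c_t=c_{t'}$ for some $t'\in(t-k^2,t)$ is at most $Ck^42^{-k}$.

(b) If $\mathcal C$ is a set of contexts determined by $w$ and $\theta_1,\dots,\theta_{t-k^2}$, then for $0<z<1$,
$$P(c_t\in\mathcal C,\ |\mathcal C|\le z2^{k-1})\le C/\log(1/z).$$

*Step 1: the prior.* Let $H_0\in(0,\log2)$ be the equivocation of the channel $(f_0,f_1)$, and put $I_0=\log2-H_0$.

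Write $y=m/(k2^k)$ and $L=\log(kr^2)$, so that $\rho=y^{-1}\log(1+ye^L)$. Since $\rho\le e^L$, we have $L\to\infty$ and $k\to\infty$. Since then $\rho\le1+L/y$, we also have $L/y\to\infty$. Define
$$\lambda=\Big\{\frac L{\max(y,1)}\Big\}^{1/4},\qquad J=\Big\lfloor\frac L{2\log\lambda}\Big\rfloor-1,\qquad \eta_j=r\lambda^{-j}\quad(1\le j\le J).$$
Then $\lambda\to\infty$, $\lambda^4\le L\le\log k$ and $J\ge L/(3\log\lambda)$. Consequently
$$\eta_J^2\ge\frac{\lambda^2}k,\qquad \frac{\lambda m}{kJ}\le\frac{3\cdot2^k\log\lambda}{\lambda^3}\le\frac{2^k}{\lambda^2}.\tag{8}$$

Take independent uniform signs $\sigma_j(c)$, $0\le j\le J$, and put
$$w_j(c)=\frac12+\sum_{l=0}^j\eta_l\sigma_l(c),\qquad w=w_J,\qquad h_j=Eh\{w_j(c)\}.$$
Let $\eta^*\in(0,1/2)$ solve $h(1/2+\eta^*)=I_0$. We have $\sum_{j\ge1}\eta_j\le2r/\lambda\to0$. By the intermediate value theorem we can choose $\eta_0=\eta^*+o(1)$ such that
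$$h_J=I_0-\lambda/k .\tag{9}$$

All entries lie in $[\varepsilon_0,1-\varepsilon_0]$ for a fixed $\varepsilon_0\le H_0/2$. Each pair $(w_j,w)$ is admissible, $w_j$ determines $w_0,\dots,w_{j-1}$, and $\max|w-w_0|\le r$. Taylor's theorem gives
$$2\eta_j^2\le h_{j-1}-h_J\le C\eta_j^2,\qquad1\le j\le J.\tag{10}$$

Any $k$ consecutive states are uniform and independent of $w$. For an interval $S$ with $|S|\ge k$, it follows that $H(\theta_S\mid w)=k\log2+(|S|-k)h_J$ and that $H(Z_t\mid c_t,w_j)=h_j$. The chain rule then gives
$$I(\theta_S;w\mid w_j)\le|S|(h_j-h_J).\tag{11}$$

*Step 2: the oracle recovers the states.* Delete each observation with probability $s_0=\lambda/(kI_0)$. By (9), the resulting channel has equivocation $\log2-h_J$. Lemma 3 with $u=w$, together with $k^2=o(m)$, gives
$$H(\theta\mid X,w)\le H(\theta\mid X_{O_{s_0}},w)\le Cm/k.\tag{12}$$
Integrate (6) over $[0,s_0]$ with $\Phi(O)=I(\theta;X_O\mid w)$, and apply (7) with $V=\theta$. This gives $2(1-\kappa)^2s_0\sum_ie_i(X,w)\le Cm/k$. Hence
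$$\frac1m\sum_ie_i(X,w)\le C/\lambda\to0.\tag{13}$$

*Step 3: one scale is not learned.* By (9) and (12),
$$I(w;X)=I(\theta;X)-H(\theta\mid w)+H(\theta\mid X,w)\le mI_0-mh_J+Cm/k\le C\lambda m/k .$$
The chain rule and (8) give a $j\in\{1,\dots,J\}$ with
$$I(w_j;X\mid w_{j-1})\le C2^k/\lambda^2.\tag{14}$$
Fix this $j$. Put $u=w_{j-1}$, $\eta=\eta_j$ and $\zeta=h_{j-1}-I_0$. By (8)–(10),
$$\eta^2\le\zeta\le C\eta^2,\qquad 1/k=o(\eta^2).$$

Let $\ell=\lceil2^k/(\lambda\eta^2)\rceil$. Split $\{1,\dots,m\}$ into intervals with lengths in $[\ell,2\ell)$, or keep it as one interval if $m<\ell$. Every resulting interval $S$ satisfies
$$k^2=o(|S|),\qquad|S|\eta^2\le C2^k/\lambda .$$
All the estimates below are uniform in $S$. We claim that
$$I(\theta_S;X_{S^c}\mid u)=o(|S|\eta^2).\tag{15}$$

This is trivial if $S^c$ is empty. Otherwise $|S|\eta^2\ge2^k/\lambda$. Let $B$ consist of the at most $2k$ states outside $S$ within distance $k$ of it. Given $(w,B)$, the states $\theta_S$ are independent of $X_{S^c}$. By (10), (11) and (14),
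$$\begin{aligned}I(\theta_S;X_{S^c}\mid u)&\le I(w_j;X\mid u)+I(\theta_S;w,B\mid w_j)\\&\le C2^k/\lambda^2+C|S|\eta^2/\lambda^2+2k .\end{aligned}$$
This proves (15).

*Step 4: the unlearned scale raises the entropy.* We next show that
$$H(\theta_S\mid u)\ge|S|h_{j-1}-o(|S|\eta^2).\tag{16}$$
By stationarity we may take $S=\{1,\dots,|S|\}$. Put $\hat w_t(c)=E\{w(c)\mid u,\theta_1,\dots,\theta_t\}$. For $t>k$,
$$H(\theta_t\mid u,\theta_1,\dots,\theta_{t-1})=Eh\{\hat w_{t-1}(c_t)\}\ge h_{j-1}-C\,E\{\hat w_{t-1}(c_t)-u(c_t)\}^2 .$$
The linear Taylor term vanishes here. Indeed $c_t$ is independent of $w$, so $E\{\hat w_{t-1}(c_t)\mid c_t,u\}=u(c_t)$.

We always have $|\hat w_t(c)-u(c)|\le2\eta$. It therefore suffices to show, uniformly for $2k^2<t\le|S|$, that
$$|\hat w_{t-1}(c_t)-u(c_t)|\le\lambda^{-1/4}\eta$$
with probability tending to 1.

The likelihood of a path factorizes over contexts. Thus, given $u$, both the prior and the posterior of $w$ are product measures, and the posterior of $w(c)$ changes only when $c$ is visited. Divergence is additive for product measures. Pinsker's inequality, (10) and (11) therefore give
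$$\sum_cE\{\hat w_{t-k^2}(c)-u(c)\}^2\le C\eta^2\,I(w;\theta_S\mid u)\le C\eta^22^k/\lambda .$$

Let $\mathcal C=\{c:|\hat w_{t-k^2}(c)-u(c)|>\lambda^{-1/4}\eta\}$. Then $E|\mathcal C|\le C2^k\lambda^{-1/2}$. Markov's inequality and lemma 4(b), with $z=\lambda^{-1/4}$, give
$$P(c_t\in\mathcal C)\le C\lambda^{-1/4}+C/\log\lambda\to0 .$$
By lemma 4(a), $\hat w_{t-1}(c_t)=\hat w_{t-k^2}(c_t)$ with probability tending to 1. This proves (16).

*Step 5: the posterior reduces to Lfdr.* The channel is memoryless, so $I(\theta_S;X_S\mid X_{S^c},u)\le|S|I_0$. Together with (15) and (16), this yields
$$H(\theta_S\mid X,u)\ge|S|\zeta\{1-o(1)\}.\tag{17}$$

Now reveal the states in a random set $V\subset S$, which contains each index independently with probability $\zeta/H_0$. Combined with $X_i$, this is a channel with equivocation $H_0-\zeta=\log2-h_{j-1}$. Lemma 3 gives
$$H(\theta_S\mid X,u,\theta_V)\le C|S|/k=o(|S|\zeta).$$
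By the chain rule and subadditivity of entropy,
$$H(\theta_S\mid X,u)\le\frac\zeta{H_0}\sum_{i\in S}H(\theta_i\mid X,u)+o(|S|\zeta).$$
Compare this with (17) and sum over $S$. Since $u$ determines $w_0$, we obtain
$$\frac1m\sum_iH(\theta_i\mid X,w_0)\ge H_0-o(1).$$
But $H(\theta_i\mid X_i)=H_0$. With $T_i=P(\theta_i=0\mid X,w_0)$, Pinsker's inequality gives
$$\frac1m\sum_iE|T_i-\mathrm{Lfdr}_i|\to0.\tag{18}$$

*Step 6: the error rates.* Let $b_m\to0$ be the sum of the left-hand sides of (13) and (18). Fix a value of $w_0$ for which the corresponding conditional sum is at most $b_m$. Let $A^\circ$ be its transition function, and let $\Pi$ be the conditional prior on $w$.

Let $\mathcal P_m$ consist of the chains in the support of $\Pi$ for which
$$\frac1m\sum_iE\{\mathrm{LIS}_i-(1-\theta_i)\}^2\le b_m^{1/2}.$$
Then $\Pi(\mathcal P_m)\ge1-b_m^{1/2}$. For any bounded loss, the $\Pi$-average risk is thus at most the maximum risk over $\mathcal P_m$ plus $o(1)$.

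Under every chain (5), any $k$ consecutive pairs $(\theta_i,X_i)$ are independent and identically distributed. Splitting the sequence into blocks of length $k$ shows that empirical averages of bounded functions obey the law of large numbers, uniformly in $w$. In particular, the number $m_1$ of non-nulls satisfies $m_1/m\to1/2$, and the empirical law of the $\mathrm{Lfdr}_i$ converges to $G$, both in probability.

For (a), the first assertion follows from the definition of $\mathcal P_m$. It implies that $\sum_{i\le l}\mathrm{LIS}_{(i)}=(l-m_1)_++o_p(m)$, uniformly in $l$. Hence $R/m\to1/\{2(1-\alpha)\}\in(1/2,1)$ in probability, and $\sum_{i>R}(1-\mathrm{LIS}_{(i)})=o_p(m)$. Therefore $\mathrm{FNR}_{\rm OR}\to0$.

For (b), equation (18), conditional on the chosen $w_0$, shows that under $\Pi$
$$\frac1m\sum_{i\le l}T_{(i)}=\Psi(l/m)+o_p(1),$$
uniformly in $l$. Let $\xi_m$ be the proportion rejected by a given procedure. Condition on the data and on any randomization. For fixed $\xi_m$, both expected error counts are smallest when the smallest $T_i$ are rejected. Hence, for every $z>0$,
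$$\mathrm{FDR}_\Pi\ge E\frac{\Psi(\xi_m)}{\max(\xi_m,z)}-o(1),\qquad \mathrm{FNR}_\Pi\ge E\frac{1/2-\xi_m+\Psi(\xi_m)}{\max(1-\xi_m,z)}-o(1).$$
Take a subsequence along which $\mathrm{FNR}_\Pi$ tends to its lower limit and $\xi_m$ converges in law. Then let $z\downarrow0$. The limit law satisfies the constraint in (3), so the lower limit is at least $\varphi(\alpha)$.

Conversely, draw $\xi$ from a minimizer in (3) and reject the $\lfloor\xi m\rfloor$ smallest $\mathrm{Lfdr}_i$, breaking ties at random. By the law of large numbers, $m\Psi(\xi)+o_p(m)$ of these are null. This procedure attains the bound.

For (c), the oracle risk tends to 0 by (a). The Bayes risk under $\Pi$ is $m^{-1}\sum_iE\min(\nu T_i,1-T_i)$, which tends to $\frac12\int\min(\nu f_0,f_1)$. The rule that rejects when $\nu f_0(X_i)<f_1(X_i)$ has exactly this risk under every chain (5). ∎

### A.4. Proofs of corollaries 1 and 2

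For $r=1$, the quantity $\rho$ increases with $k$, and $\rho\sim2^{k-k_*}/\log2$ when $k-k_*$ is bounded. Hence $k-k_*\to-\infty$ implies $\rho\to0$, and $k-k_*\to+\infty$ implies $\rho\to\infty$. In the second case we may replace $k$ by $\min(k,\lceil\log_2m\rceil)$, because the classes are nested. This proves corollary 1.

If $2^k\ge m$, then $mr^2/2^k\le1$, so $kr^2\log2\le\rho\le kr^2$. This proves corollary 2. ∎

## Appendix B: Proofs of other results

### B.1. Proof of lemma 1

This is a standard universal coding calculation; compare Davisson (1983). We first define a mixture law for $\theta$ in which the first $k$ states are uniform. That choice costs at most $k\log2$ in divergence. Put $x=mr^2/2^k$.

If $r\ge\varepsilon_0/2$, draw the $2^k$ values of $A$ independently and uniformly from $[0,1]$. A word of length $k$ that is used $n$ times contributes at most $\log(n+1)$ to the log-likelihood ratio. By concavity, the total is at most $2^k\log(1+m/2^k)\le C2^k\log(1+x)$.

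If $r<\varepsilon_0/2$, put $g=(2^k/m)^{1/2}$. Draw each value of $A-A^\circ$ uniformly from the multiples of $g$ in $[-r,r]$. Some grid table is within $\min(r,g)$ of the true table, and all the probabilities involved lie in $[\varepsilon_0/2,1-\varepsilon_0/2]$. The cost is at most
$$2^k\log(1+2\lfloor\sqrt x\rfloor)+Cm\min(r,g)^2\le C2^k\log(1+x).$$

Finally, draw the pair of densities uniformly from the list in assumption 3. This adds at most $C\log m+1$. Let $Q$ be the resulting marginal law of $X$, and apply the data processing inequality. ∎

### B.2. Proof of lemma 2

Let $n=\lceil k^{2/3}\tau^{-4/3}\rceil$. Split $\{1,\dots,m\}$ into intervals with lengths in $[n,2n)$, or keep one interval if $m<n$. For an interval $S$, let $B$ be the states outside $S$ within distance $k$ of it, and write $S_s=S\cap O_s$. The Markov property gives
$$e_i(B,X_{S\setminus i})\le e_i(X_{-i}),\qquad i\in S.\tag{19}$$

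Apply (6) on $[\tau,2\tau]$ to $\Phi(O)=I(B;X_{O\cap S})\in[0,2k]$, and use (7). For some $s'\in[\tau,2\tau]$,
$$\sum_{i\in S}\{e_i(X_{S_{s'}\setminus i})-e_i(B,X_{S_{s'}\setminus i})\}\le Ck/\tau.\tag{20}$$
The left-hand side is 0 if there is only one interval.

Replace each deleted observation by an independent draw from $f_*=\min(f_0,f_1)/\kappa$. Given the states, a completed observation has density $(1-s')f_j+s'f_*$. Since $f_*\le f_j/\kappa$, its $\chi^2$-divergence from $f_j$ is at most $s'^2/\kappa$. The joint law of $\theta$ and the completed observations in $S$ is thus within $C\tau\sqrt n$ of the law of $(\theta,X_S)$ in total variation. Applying the full data Bayes estimator to the completed observations shows that
$$e_i(B,X_{S_{s'}\setminus i})\le e_i(B,X_{S\setminus i})+C\tau\sqrt n.\tag{21}$$

Since $s\le s'$, we have $e_i(X_{O_s\setminus i})\le e_i(X_{S_{s'}\setminus i})$. Combining (19)–(21) and summing over the intervals bounds the required average by $C\{\tau\sqrt n+k/(n\tau)\}\le C(\tau k)^{1/3}$. ∎

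### B.3. An entropy bound for one block

Lemmas 3 and 4 rest on a common inequality. Let $(u,w)$ be admissible and $k<n\le k^2$. Let $Y_1,\dots,Y_n$ be obtained from $\theta_1,\dots,\theta_n$ through independent channels, possibly different. Suppose that their equivocations satisfy $H_i\le\log2-\varepsilon_1$, where $\varepsilon_1>0$ depends only on $\varepsilon_0$.

Let $p_i(a\mid Y_i)$ be the posterior probability of input $a$ for a fair input bit. Write $q_v(1)=v$ and $q_v(0)=1-v$, and let $\mu$ be the law of $u(c)$.

Define a reference experiment $P^\circ$ as follows. The states are independent fair bits, and $Y$ is obtained through the same channels. For $k<t\le n$, put $Z_t=\theta_t\oplus\theta_{t-k}$ and draw $u_t$, conditionally independently, from the law $2q_v(Z_t)\,\mu(dv)$. The pairs $(u_t,Z_t)$ are then independent, with $u_t\sim\mu$ and $Z_t\mid u_t\sim q_{u_t}$.

For an interval $[a,b]\subset[1,n]$ containing at least $k-1$ integers, put
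$$\omega([a,b])=4\prod_{i=a}^bp_i(\theta_i\mid Y_i)\prod_{t=a+k}^b2q_{u_t}(Z_t),\qquad \mathcal Z=\sum_{\mathcal I}\prod_{K\in\mathcal I}\omega(K).$$
The sum is over all families $\mathcal I$ of disjoint intervals of this kind, including the empty family.

**Lemma 5.** For large $k$,
$$H(\theta_1,\dots,\theta_n\mid Y,u)\le\sum_{i=1}^nH_i-(n-k)(\log2-\bar h)+E^\circ\log\mathcal Z+C .$$

*Proof.* If the contexts $c_{k+1},\dots,c_n$ are distinct, complete the reference experiment to a table by setting $u(c_t)=u_t$ and drawing all other entries independently from $\mu$. On this event, the true law and the reference law of $(\theta,Y,u)$ coincide. Indeed, by admissibility, both give such a path the weight $2^{-k}\prod_tq_{u(c_t)}(Z_t)$ relative to the product law of the table.

*Assigning times to contexts.* For a word $c=(c^1,\dots,c^{k-1})$ and $k<t\le n$, define the score
$$\Lambda_t(c)=\prod_{l=1}^{k-1}2p_{t-k+l}(c^l\mid Y_{t-k+l}).$$
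Let $\hat t(c)$ be the first time that maximizes this score. Let $\Gamma$ be the set of paths $x\in\{0,1\}^n$ whose contexts satisfy $\hat t\{c_t(x)\}=t$ for every $t$. The set $\Gamma$ depends only on $Y$, and
$$x,x'\in\Gamma\ \text{ and }\ c_t(x)=c_{t'}(x')\quad\Longrightarrow\quad t=t'.\tag{22}$$

We show that $\theta\in\Gamma$ with high probability. For $p\in[0,1]$,
$$\frac{\sqrt p+\sqrt{1-p}}{\sqrt2}\le1-\frac{(p-1/2)^2}2,\qquad \log2-h(p)\le4(p-1/2)^2 .$$
Hence $E^\circ\{2p_i(\theta_i\mid Y_i)\}^{-1/2}\le\beta:=1-\varepsilon_1/8$, and so $E^\circ\Lambda_t(c_t)^{-1/2}\le\beta^{k-1}$.

For $t'\ne t$ we have $E^\circ\Lambda_{t'}(c_t)=1$. To see this when $t>t'$, average over $\theta_{t-1},\theta_{t-2},\dots$ in that order. Each of these bits is independent of all the other variables still present, and its factor averages to 1. When $t<t'$, use the opposite order.

Compare both scores with $\beta^{-k}$, and apply Markov's inequality and a union bound. This gives $P^\circ(\theta\notin\Gamma)\le Cn^2\beta^{k/2}$. Paths in $\Gamma$ have distinct contexts, so $P(\theta\notin\Gamma)=P^\circ(\theta\notin\Gamma)$.

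*A trial posterior.* Put
$$W(x)=\prod_{i=1}^np_i(x_i\mid Y_i)\prod_{t=k+1}^n2q_{u(c_t(x))}(x_t\oplus x_{t-k}).$$
Consider the equal mixture of the uniform law on $\{0,1\}^n$ and the law proportional to $W$ on $\Gamma$. If the latter is undefined, use the uniform law alone. Conditional entropy is at most the cross-entropy of any trial posterior, so
$$H(\theta\mid Y,u)\le C+E^\circ\Big[1\{\theta\in\Gamma\}\log\frac{\sum_{x\in\Gamma}W(x)}{W(\theta)}\Big].\tag{23}$$

Condition on $\theta\in\Gamma$, on $Y$ and on $(u_t)$, and average over the remaining table entries. By (22), a path $x\in\Gamma$ uses the entry $u_t$ when $c_t(x)=c_t(\theta)$. At all other times it uses distinct unconditioned entries, each contributing a factor of mean 1. The conditional mean of $W(x)$ is therefore
$$\prod_ip_i(x_i\mid Y_i)\prod_{t:\,c_t(x)=c_t(\theta)}2q_{u_t}(x_t\oplus x_{t-k}).$$

Let $\mathcal I(x)$ be the family of maximal intervals of length at least $k-1$ on which $x=\theta$. An interval $[a,b]\in\mathcal I(x)$ accounts for those times in the second product that satisfy $a+k-1\le t\le b+1$. For $a+k\le t\le b$ the factor equals $2q_{u_t}(Z_t)$. There are at most two other factors, and each is at most 2.

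Summing $\prod_ip_i(x_i\mid Y_i)$ over the paths with $\mathcal I(x)=\mathcal I$ gives at most $\prod_{K\in\mathcal I}\prod_{i\in K}p_i(\theta_i\mid Y_i)$. Thus the conditional mean of $\sum_{x\in\Gamma}W(x)$ is at most $\mathcal Z$.

On $\{\theta\in\Gamma\}$ we have $W(\theta)=\omega([1,n])/4$, and $\mathcal Z\ge\omega([1,n])$ always. We may therefore apply Jensen's inequality in (23) and then drop the indicator. The proof is completed by the identity
$$-E^\circ\log\{\omega([1,n])/4\}=\sum_iH_i-(n-k)(\log2-\bar h).\qquad∎$$

### B.4. Proof of lemma 3

By stationarity and subadditivity, it suffices to prove the bound $Ck$ for $S=[1,n]$ with $n\le k^2$. This is trivial for $n\le k$, so suppose that $n>k$.

Write $H_*=\log2-\bar h$. Lemma 5 applies with $\varepsilon_1=h(\varepsilon_0)$, and its first two terms sum to $kH_*$. It remains to show that $E^\circ\log\mathcal Z\le Ck$.

Under $P^\circ$, each of the sequences
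$$U_i=\log p_i(\theta_i\mid Y_i)+H_*,\qquad V_t=\log\{2q_{u_t}(Z_t)\}-H_*$$
consists of independent centred variables. Their variances are bounded, because $p\log^2p$ is bounded on $[0,1]$. With $z=kH_*/8$,
$$\omega([a,b])\le8e^{-kH_*/2}\exp\Big\{\Big(\sum_{i=a}^bU_i-2z\Big)_++\Big(\sum_{t=a+k}^bV_t-2z\Big)_+\Big\}.$$

Let $M_U$ be the maximum of $\sum_K(\sum_{i\in K}U_i-2z)_+$ over families of disjoint intervals $K$, and define $M_V$ likewise. There are at most $n^2$ intervals, so
$$\log\mathcal Z\le M_U+M_V+8n^2e^{-kH_*/2}.$$

The variable $M_U$ is a truncated variation, and we bound it by the usual step function approximation (see Łochowski, 2013). Stop the partial sums of $U$ each time that they have moved by at least $z$ since the previous stop. The step function that holds the last stopped value stays within $z$ of the partial sums. Hence $M_U$ is at most the sum of the absolute jumps of this step function.

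Each jump has size at least $z$, so this sum is at most $z^{-1}$ times the sum of the squared jumps. Martingale increments between bounded stopping times are orthogonal, so the squared jumps have total expectation at most $Cn$. Thus $E^\circ M_U\le Cn/z\le Ck$. The same argument applies to $M_V$. ∎

### B.5. Proof of lemma 4

(a) After averaging over $w$, every path with distinct contexts has the same probability as under fair coin tossing. For fair coins, two contexts at different times coincide with probability $2^{-(k-1)}$. Apply a union bound to the window of $k^2+k$ states that ends at $t$, using stationarity.

(b) Take $n=k^2$ and $u=w$ in lemma 5. Let $K_0$ consist of the first $k$ and the last $k$ indices. Put $Y_i=\theta_i$ for $i\in K_0$. At the other indices, let $Y_i$ be $\theta_i$ flipped with probability $(1-\varepsilon_0)/2$.

For these channels,
$$H(Y\mid w)=k\log2+(n-k)\bar h+\sum_iH_i-H(\theta\mid Y,w).$$
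Lemma 5 therefore gives
$$I(\theta_1,\dots,\theta_k;\ \theta_{n-k+1},\dots,\theta_n\mid w)\le n\log2-H(Y\mid w)\le C+E^\circ\log\mathcal Z.\tag{24}$$

Put $g=(1+\varepsilon_0)/2$. Outside $K_0$ we have $p_i\le g$, and $2q_{u_t}\le2(1-\varepsilon_0)$ everywhere. Hence
$$\omega(K)\le8\,(1-\varepsilon_0^2)^{(|K|-k)_+}\,g^{\,k-|K\cap K_0|}.$$
There are three kinds of interval.

- If $K=[a,b]$ meets only the left part of $K_0$, then $k-|K\cap K_0|\ge a-1$. Summing over $a$ and $|K|$ gives a bounded total. The right part is treated symmetrically.
- Intervals that miss $K_0$ contribute at most $8n^2g^k=o(1)$.
- Intervals that meet both parts contribute at most $8n^2(1-\varepsilon_0^2)^{n-3k}2^k=o(1)$.

Thus $\log\mathcal Z\le\sum_K\omega(K)\le C$, and the information in (24) is bounded.

Apply this bound to the block $[t-k^2,t-1]$. By the Markov property, and because $c_t$ is independent of $w$,
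$$I(c_t;\ w,\theta_1,\dots,\theta_{t-k^2})\le C .$$
Under the product of the two marginal laws, the event $\{c_t\in\mathcal C,\ |\mathcal C|\le z2^{k-1}\}$ has probability at most $z$. If its true probability is $p$, the data processing inequality gives $p\log(1/z)-\log2\le C$. ∎
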